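\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Regularizers for Online Learning with Feedback Graphs:\\ Exact Minimax Constants and Best-of-Both-Worlds Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the minimax pseudo-regret against adaptive environments, up to a factor of $1+o(1)$, for every observable directed feedback graph $G$. It equals $(c_G+o(1))T^{1/2}$ if $G$ is strongly observable and $(c_G+o(1))T^{2/3}$ if $G$ is weakly observable, where $c_G$ is the value of a variational problem over concave functions on the simplex. In both cases, follow-the-regularized-leader with one graph-dependent regularizer attains this constant to any prescribed accuracy. For strongly observable graphs, the same regularizer gives a best-of-both-worlds algorithm whose stochastic regret is $O(c_G^2\ln T/\Delta_{\min})$ plus a gap-independent logarithmic term. For undirected graphs with self-loops on $K$ vertices, we also give a combinatorial formula for the minimax regret that is accurate within a factor of $(\ln\ln K)^{1/2+o(1)}$.
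\end{abstract}

\section{Introduction}

In online learning with feedback graphs \cite{MS11}, a player repeatedly picks one of $K$ actions, and a directed graph $G$ on the actions specifies which losses each choice reveals. The multi-armed bandit problem and prediction with expert advice are two special cases.

Alon et al.\ \cite{ACDK15} found the growth rate of the minimax regret over $T$ rounds. It is $\tilde\Theta(\alpha^{1/2}T^{1/2})$ for strongly observable graphs and $\tilde\Theta(\delta^{1/3}T^{2/3})$ for weakly observable graphs, where $\alpha$ is the independence number and $\delta$ is the weak domination number. Ito, Tsuchiya and Honda \cite{ITH22} showed that these rates are compatible with poly-logarithmic regret in stochastic environments. Their best-of-both-worlds (BOBW) algorithms run follow-the-regularized-leader (FTRL) with Shannon and Tsallis entropies. Several logarithmic factors have since been removed \cite{DWZ23,EECC23,ITH24}.

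These bounds see the graph through a few parameters such as $\alpha$, $\delta$ and $K$. For a given undirected graph, the general upper and lower bounds still differ by a factor of $\sqrt{\ln(eK/\alpha)}$, and for directed graphs the gap is larger. The regularizers are also chosen by hand, so it is unclear how much the choice costs. We address three questions. What is the minimax regret of a \emph{given} graph? Does some regularizer attain it? Does that regularizer also adapt to stochastic environments?

\subsection{Contributions of this study}

Let $R^*(G,T)$ denote the minimax pseudo-regret against adaptive environments.

\begin{theorem}[strongly observable case, informal]\label{thm:si}
For every strongly observable graph, $R^*(G,T)/\sqrt T$ converges to a constant $c_G$. This constant is the smallest possible supremum of a concave function on the simplex that dominates its own FTRL stability term. For each $\eps\in(0,1)$, an FTRL algorithm with at most one restart has regret at most $(1+\eps)c_G\sqrt T$ in adversarial environments and
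\[
O\bigg(\frac{c_G^2\ln T}{\eps^2\Delta_{\min}}+\sqrt{\frac{Cc_G^2\ln T}{\eps^2\Delta_{\min}}}\bigg)
\]
in stochastic environments with minimum gap $\Delta_{\min}$ and corruption $C$. Both bounds hold up to an additive $O_{G,\eps}(\ln T)$.
\end{theorem}

\begin{theorem}[weakly observable case, informal]\label{thm:wi}
For every weakly observable graph, $R^*(G,T)/T^{2/3}$ converges to the value $c_G$ of an analogous variational problem. For each $\eps>0$, FTRL with additional exploration has regret at most $(1+\eps)c_GT^{2/3}+O_{G,\eps}(1)$.
\end{theorem}

For instance, the three-action revealing-action problem has $c_G=(9/(2\pi^2))^{1/3}\approx0.770$ (Example~\ref{ex}). We have no closed form for $c_G$ in general, but we can estimate it closely for undirected graphs.

\begin{theorem}[undirected case, informal]\label{thm:ui}
Let $G$ be undirected with all self-loops. Let $n_d$ be the largest size of an induced subgraph in which each vertex has at most $d$ neighbors, counting itself, and set
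\[
\Gamma=\max_{1\le d\le K}\frac{n_d\ln(ed)}{d}.
\]
For $T\ge K^3$, the minimax regret is $\sqrt{\Gamma T}$ within a factor of $(\ln\ln K)^{1/2+o(1)}$, against both oblivious and adaptive environments.
\end{theorem}

The upper bound behind Theorem~\ref{thm:ui} is $O(\sqrt{\Gamma^+T})$ for an explicit parameter $\Gamma^+=O(\alpha\ln(eK/\alpha))$. For almost all undirected graphs it gives the tight order $\sqrt{T\ln K}$, whereas the bound of \cite{EECC23} is of order $\sqrt T\ln K$. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\caption{Leading terms of regret upper bounds. No algorithm has an adversarial leading constant below $c_G$ against adaptive environments.}\label{tab}
\begin{tabular}{llll}
\toprule
feedback graph & reference & adversarial & stochastic\\
\midrule
strongly observable & \cite{ITH22} & $O(\sqrt{\alpha T(\ln T)^3})$ & $O(\alpha(\ln T)^3/\Delta_{\min})$\\
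& \cite{DWZ23} & $O(\sqrt{\alpha T}\ln K)$ & $O(\alpha(\ln K)^2\ln T/\Delta_{\min})$\\
& Theorem~\ref{thm:si} & $(1+\eps)c_G\sqrt T$ & $O(\eps^{-2}c_G^2\ln T/\Delta_{\min})$\\
\midrule
undirected, self-loops & \cite{ITH24} & $O(\sqrt{\alpha T\ln(eK/\alpha)})$ & $O(\alpha\ln(eK/\alpha)\ln T/\Delta_{\min})$\\
& Theorems~\ref{thm:si}, \ref{thm:ui} & $O(\sqrt{\Gamma^+T})$ & $O(\Gamma^+\ln T/\Delta_{\min})$\\
\midrule
weakly observable & \cite{DWZ23} & $O((\delta\ln K)^{1/3}T^{2/3})$ & $O(\delta\ln K\ln T/\Delta_{\min}^2)$\\
& Theorem~\ref{thm:wi} & $(1+\eps)c_GT^{2/3}$ & not addressed\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
All our upper bounds also hold for oblivious environments. The lower bounds with the exact constant use adaptivity, and we do not claim that the oblivious constant is the same. Our algorithms are not claimed to be computationally efficient, and their lower-order terms may be very large as functions of $K$.
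\end{remark}

\subsection{Techniques employed in this study}

We extract the regularizer from the game itself. Let $V_T(p)$ be the optimal regret when the comparator is drawn from $p$, and let $u=\liminf_T V_T/\sqrt T$. An environment that leaks weak signals about the comparator shows that the stability term of the regularizer $-u$ is at most $u(p)$ at almost every $p$.

Hence the stability and penalty terms of FTRL are controlled by the same function. With the increasing learning rate $1/\sqrt{T-t+1}$, they cancel round by round, leaving $\sqrt T\sup u$. This bounds the upper limit of the normalized regret by its lower limit. With the decreasing learning rate $1/\sqrt t$, they add up to a multiple of $\sum_tu(q_t)/\sqrt t$. We show that the regularizer can be taken to be $O(c_G\sqrt{1-p(i)})$ for every $i$, so the self-bounding technique applies.

The main difficulty is that $u$ is not known to be smooth, while the variance of loss estimators diverges at the boundary of the simplex. We smooth by random multiplicative perturbations, which preserve all faces. Convexity of the stability term in the Hessian then shows that smoothing loses almost nothing. For weakly observable graphs, this convexity must survive optimization over exploration rates, which follows from a matrix inequality of Ando \cite{Ando}. Theorem~\ref{thm:ui} rests on a Tur\'an-type inequality for posterior martingales.

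\section{Related work}

BOBW algorithms for feedback graphs were introduced by Erez and Koren \cite{EK21} and developed in \cite{ITH22,RHCS22,DWZ23,ITH24}. We use the self-bounding technique in the form given by Zimmert and Seldin \cite{ZS21}. Lemma~\ref{lem:vertex} is a potential-function analogue of the reduction of Dann et al.\ \cite{DWZ23}, which separates one candidate action from the rest. Adding a small logarithmic barrier for stability is an idea of Bubeck et al.\ \cite{BCL18}.

Eldowa et al.\ \cite{EECC23} proved the bound $O(\sqrt{\alpha T\ln(eK/\alpha)})$ for undirected graphs. Chen et al.\ \cite{CHZ24} showed that disjoint cliques of sizes $m_k$ have minimax regret $\Theta(\sqrt{T\sum_k\ln(1+m_k)})$. Koc\'ak and Carpentier \cite{KC23} characterized all horizons up to logarithmic factors for graphs with self-loops.

Exact constants have mostly been studied under full information, starting with Cover \cite{Cover}. Drenska and Kohn \cite{DK20} established the PDE limit for experts, and Calder and Drenska \cite{CD26} recently solved it for five experts. For a bandit game with a different regret criterion and information structure, Bayraktar et al.\ \cite{BEZ22} derived a limiting PDE heuristically and left the exact growth of the regret open. Using the posterior as the state and passing to a differential equation goes back to Mertens and Zamir \cite{MZ76}. Our test-function argument follows Barles and Souganidis \cite{BS91}, and our smoothing step is in the spirit of Krylov \cite{Kry00}.

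Srebro et al.\ \cite{SST11} proved that mirror descent is nearly universal under full information. Optimizing the estimator and the exploration for a given regularizer is the subject of \cite{LS20,LG21}. Our Bayesian upper bound follows the information-ratio method \cite{RV16,ZL19}.

\section{Problem setting and known results}

Let $G=(V,E)$ with $V=[K]$ and $K\ge2$, and write $\Nin(j)$ and $\Nout(j)$ for in- and out-neighborhoods. The player knows $G$. In round $t$, the environment chooses $\ell_t\in[0,1]^V$, possibly at random and depending on past actions. The player simultaneously draws $I_t$, and then sees $\ell_t$ on $\Nout(I_t)$. Define
\[
R_T(i)=\E\sum_{t=1}^T(\ell_t(I_t)-\ell_t(i)),\qquad R_T=\max_iR_T(i),\qquad R^*(G,T)=\inf_{\rm algorithm}\ \sup_{\rm environment}R_T .
\]
Let $R^{\rm obl}(G,T)\le R^*(G,T)$ be the corresponding value for fixed loss sequences. We assume $T\ge2$.

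The player can replace each observed loss by an independent Bernoulli variable with the same mean. This simulates a binary environment with the same expected regret. We therefore assume throughout that
\[
z_t:=\ell_t-\tfrac12\one\in Z:=\{\pm\tfrac12\}^V.
\]
By Kuhn's theorem, an algorithm may be viewed as a map from observed histories to distributions on $V$.

\begin{definition}[\cite{ACDK15}]
$G$ is \emph{observable} if every $\Nin(j)$ is nonempty. It is \emph{strongly observable} if every $\Nin(j)$ contains $j$ or contains $V\setminus\{j\}$. The remaining observable graphs are \emph{weakly observable}.
\end{definition}

We use three known lower bounds for $T\ge K^3$. We have $R^{\rm obl}=\Omega(\sqrt{\alpha T})$ for strongly observable graphs and $R^{\rm obl}=\Omega(T^{2/3})$ for weakly observable graphs \cite{ACDK15}. The full-information bound $R^{\rm obl}=\Omega(\sqrt{T\ln K})$ holds for every graph \cite{CL06}. Asymptotic notation hides universal constants unless subscripts indicate otherwise.

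\begin{definition}[\cite{ZS21}]
An environment satisfies a \emph{self-bounding constraint} with parameters $i^*\in V$, $\Delta_{\min}>0$ and $C\ge0$ if
\begin{equation}\label{eq:sb}
R_T\ge\Delta_{\min}\,\E\,|\{t\le T:I_t\ne i^*\}|-C.
\end{equation}
\end{definition}

This covers stochastic environments with a unique best action ($C=0$) and their corrupted versions, in which $C$ is proportional to the total corruption.

\section{Preliminary}

The lemmas whose proofs are not given in the main text are proved in Appendix~\ref{app}.

\paragraph{Potentials.}
Let $\cP$ be the probability simplex on $V$, and let $\cP_F$ be the open face of distributions with support exactly $F$. Let $H_F$ be the space of vectors supported on $F$ with coordinate sum zero. Products and exponentials of vectors are coordinatewise. For a positive definite quadratic form $A$ on $H_F$, define the symmetric $K\times K$ matrix $A^{-1}$ by
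\[
v^\top A^{-1}v=\max_{h\in H_F}\{2\ip{v,h}-A[h]\}.
\]
Its range is $H_F$, and $A[A^{-1}v]=v^\top A^{-1}v$.

A \emph{potential} is a concave function $U:\cP\to[0,\infty)$. It is necessarily bounded. We extend it to $[0,\infty)^V$ by positive homogeneity. The extension is concave and superadditive, hence coordinatewise nondecreasing. By Alexandrov's theorem, $U$ has a second-order expansion along $H_F$ at almost every $p\in\cP_F$. We write $A_U(p)\succeq0$ for minus this Hessian. If $U$ is the minimum of finitely many potentials $U_k$, then at almost every point of each face,
\begin{equation}\label{eq:min}
U(p)=U_k(p)\quad\Longrightarrow\quad A_U(p)\succeq A_{U_k}(p).
\end{equation}
With $m_j=p(j)(1-p(j))$, we will often use the potential
\[
B(p)=\sum_j\sqrt{m_j},\qquad A_B(p)[h]=\frac14\sum_{j\in F}\frac{h(j)^2}{m_j^{3/2}}\ge2\|h\|_2^2 .
\]

\paragraph{Estimators.}
Let $G$ be observable and let $r\in(0,\infty)^V$ be a vector of sampling rates. A \emph{rule} is a family $\hat z=(\hat z_a)_{a\in V}$, where $\hat z_a:Z\to\re^V$ depends only on the coordinates in $\Nout(a)$. It is \emph{unbiased} if $\sum_ar(a)\hat z_a(z)=z$ for all $z$. For a matrix $X\succeq0$, its second moment is
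\[
v_X(\hat z,z)=\sum_ar(a)\,\hat z_a(z)^\top X\hat z_a(z).
\]
For a distribution $\mu$ on $Z$, let $\Pi_a$ be conditional expectation given the coordinates in $\Nout(a)$. Suppose $\mu$ has full support. The sum $\mathcal L$ of the ranges of the $\Pi_a$ does not depend on $\mu$ and contains every coordinate function $z(j)$. The operator $M=\sum_ar(a)\Pi_a$ is positive definite on $\mathcal L\subseteq L^2(\mu)$. Define
\begin{equation}\label{eq:f}
f_j=M^{-1}z(j),\qquad f=(f_j)_{j\in V},\qquad\Sigma(r,\mu)=\E_\mu[zf^\top].
\end{equation}
Suprema involving $\Sigma$ range over full-support distributions $\mu$.

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item[(i)] If $X(\sum_ar(a)\hat z_a(z)-z)=0$ for all $z$, then $\E_\mu v_X(\hat z,z)\ge\tr(X\Sigma(r,\mu))$. Equality holds for the unbiased rule $\hat z_a=\Pi_af$. In particular, this trace is concave in $\mu$.
\item[(ii)] For every $\gamma\in H_V$ and $\eps\in(0,1)$, some unbiased rule satisfies $|\hat z_a(z)(j)|\le O_{G,\eps}(1)/r(\Nin(j))$ for all $a,z,j$, and
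\[
(1-\eps)\max_z\{\ip{\gamma,z}+\tfrac12v_X(\hat z,z)\}\le\sup_\mu\{\E_\mu\ip{\gamma,z}+\tfrac12\tr(X\Sigma(r,\mu))\}.
\]
\item[(iii)] $\Sigma(r,\mu)$ is nonincreasing in $r$ in the semidefinite order and is homogeneous of degree $-1$. The map $(r,A)\mapsto\tr(A^{-1}\Sigma(r,\mu))$ is jointly convex.
\end{enumerate}
\end{lemma}

\paragraph{FTRL.}
Given convex regularizers $\psi_t$ and estimates $\hat\ell_t$, let $q_t$ minimize $\Psi_t(q)=\sum_{s<t}\ip{\hat\ell_s,q}+\psi_t(q)$ over $\cP$. In our applications $q_t$ is interior. Let $D_t$ be the Bregman divergence of $\psi_t$, and put
\[
\mathrm{stab}_t=\sup_q\{\ip{\hat\ell_t,q_t-q}-D_t(q,q_t)\}.
\]
Then $\Psi_t(q)+\ip{\hat\ell_t,q}\ge\Psi_t(q_t)+\ip{\hat\ell_t,q_t}-\mathrm{stab}_t$ for every $q$. Summing this with $q=q_{t+1}$ for $t<n$ and $q=q^*$ for $t=n$ gives the standard inequality
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^n\ip{\hat\ell_t,q_t-q^*}\le\sum_{t=1}^n\mathrm{stab}_t+\sum_{t=2}^n(\psi_{t-1}(q_t)-\psi_t(q_t))+\psi_n(q^*)-\psi_1(q_1).
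\end{equation}
No monotonicity of the regularizers in $t$ is needed.

\paragraph{Smoothing.}
Fix $\zeta\in(0,1/8)$. Let $\varphi$ be a smooth probability density supported on $[-\zeta,\zeta]^V$ that equals its maximum on $[-\zeta+\zeta^2,\zeta-\zeta^2]^V$. For $\omega\sim\varphi$, set
\[
q(p,\omega)=\frac{e^\omega p}{\ip{e^\omega,p}},\qquad\bar U(p)=\E\,U(e^\omega p).
\]

\begin{lemma}\label{lem:smooth}
There is $\kappa_0\ge1$, depending only on $K$, with the following property. For every potential $U$, the potential $W=e^\zeta\bar U+\kappa_0\zeta B$ is smooth on each open face and satisfies $U+\zeta B\le W\le e^{2\zeta}U+\kappa_0\zeta B$. Moreover, for every $p\in\cP_F$ with $|F|\ge2$,
\[
A_W(p)\succeq\E\,\tilde A(q(p,\omega)),\qquad\text{where}\quad\tilde A(q)^{-1}=(A_U(q)+\zeta A_B(q))^{-1}+\zeta A_B(q)^{-1}.
\]
\end{lemma}

\paragraph{The value function.}
Define
\[
V_T(p)=\inf_{\rm algorithm}\sum_ip(i)\sup_{\rm environment}R_T(i).
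\]
This function is concave and lies between $0$ and $R^*(G,T)$. The next lemma is the source of both exact lower bounds. In it, $p+h(z)$ represents the posterior of the comparator given the loss vector.

\begin{lemma}\label{lem:test}
Suppose $R^*(G,T)=O_G(T^\theta)$ with $\theta\in(0,1)$, and let $u=\liminf_TV_T/T^\theta$, which is a potential. Let $p_0\in\cP_F$ be a point at which $A_u$ exists, and let $A\succ A_u(p_0)$ and $s\in\re$. Assume that for all large $T$, all $p\in\cP_F$ near $p_0$ and all $\pi\in\cP$, there are a distribution $\mu$ on $Z$ and a map $h:Z\to H_F$ with $\E_\mu h=0$ such that
\begin{equation}\label{eq:test}
\E_\mu\ip{\pi-p-h,z}-\frac{T^\theta}2\sum_a\pi(a)\,\E_\mu A[\Pi_ah]\ge sT^{\theta-1}.
\end{equation}
Assume also that $\max_z\|h(z)\|\to0$ as $T\to\infty$, uniformly in $p$ and $\pi$. Then $s\le\theta u(p_0)$.
\end{lemma}

\section{Strongly observable case}

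For $p\in\cP_V$ and $X\succeq0$, define the \emph{stability}
\[
S(p,X)=\sup_\mu\tr(X\Sigma(p,\mu))=\inf_{\hat z\ \rm unbiased}\ \max_zv_X(\hat z,z),
\]
where the rates are $r=p$ and the second equality is Lemma~\ref{lem:est}. As a function of $X$, it is nondecreasing, subadditive and homogeneous. Jensen's inequality with uniform $\mu$ gives $S(p,X)\ge\tr(X)/4$.

\begin{definition}
A potential $U$ is \emph{admissible} if, for almost every $p\in\cP_V$,
\[
A_U(p)\succ0\qquad\text{and}\qquad S(p,A_U(p)^{-1})\le U(p).
\]
We set $c_G=\inf\{\sup_{\cP}U:U\text{ is admissible}\}$.
\end{definition}

For two experts the condition reads $-UU''\ge1$ on $(0,1)$. The Gaussian isoperimetric function satisfies it with equality, and its maximum is Cover's constant $1/\sqrt{2\pi}$.

Strong observability gives
\begin{equation}\label{eq:obs}
p(\Nin(j))\ge\min\{p(j),1-p(j)\}\ge m_j.
\end{equation}
Since $A_B^{-1}\preceq4\,\mathrm{diag}(m_j^{3/2})$, the importance-weighted rule $\hat z_a(z)(j)=z(j)\one[a\in\Nin(j)]/p(\Nin(j))$ shows that $B$ is admissible.

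Our algorithm draws $I_t\sim q_t$, forms $\hat\ell_t$ by a rule depending on $q_t$, and uses
\begin{equation}\label{eq:psi}
\psi_t(q)=-\beta_tW(q)-L\sum_j\ln q(j).
\end{equation}

\begin{theorem}\label{thm:s}
If $G$ is strongly observable, then $R^*(G,T)/\sqrt T\to c_G$, and the infimum defining $c_G$ is attained. For each $\eps\in(0,1)$, there are $W$, $L$ and estimation rules for which the following bounds hold up to an additive $O_{G,\eps}(\ln T)$.
\begin{enumerate}
\item[(a)] With $\beta_t=\sqrt{T-t+1}$, we have $R_T\le(1+\eps)c_G\sqrt T$.
\item[(b)] With $\beta_t=\sqrt t$, we have $R_T\le2(1+\eps)c_G\sqrt T$. Under \eqref{eq:sb}, we also have
\begin{equation}\label{eq:bobw}
R_T=O\bigg(\frac{\hat c^2\ln T}{\Delta_{\min}}+\sqrt{\frac{C\hat c^2\ln T}{\Delta_{\min}}}\bigg)\qquad\text{with }\hat c=c_G.
\end{equation}
\item[(c)] An algorithm that switches at most once from (b) to (a) has $R_T\le(1+2\eps)c_G\sqrt T$. Under \eqref{eq:sb}, it satisfies \eqref{eq:bobw} with $\hat c=c_G/\eps$.
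\end{enumerate}
\end{theorem}

We first turn an admissible potential into a regret bound.

\begin{proposition}\label{prop:su}
Let $U$ be admissible and $\eps>0$. There are a potential $W\le(1+\eps)U+\eps B$, a constant $L$ and estimation rules with the following property. Take any $\beta_1,\beta_2,\ldots>0$, put $\beta_0=0$, and let $\sigma\le T$ be such that $\{\sigma\ge t\}$ is determined before round $t$. Then FTRL with \eqref{eq:psi} satisfies, for every $i$,
\begin{equation}\label{eq:master}
\E\sum_{t\le\sigma}(\ell_t(I_t)-\ell_t(i))\le\E\sum_{t\le\sigma}\Big(\frac1{2\beta_t}+\beta_t-\beta_{t-1}\Big)W(q_t)+KL\ln(KT)+1.
\end{equation}
\end{proposition}

\begin{proof}
Take $W$ from Lemma~\ref{lem:smooth} and put $\rho=\zeta^2/2$. For $p\in\cP_V$, let
\[
A_p=(1-2\zeta)^K\,\E\,\tilde A(q(p,\omega'')),
\]
where $\omega''$ is uniform on $[-\zeta+2\zeta^2,\zeta-2\zeta^2]^V$. Suppose $p'\in\cP$ and $|p'-p|\le\rho p$ coordinatewise. Then $p'=e^{\omega'}p$ with $\|\omega'\|_\infty\le\zeta^2$, and $q(p',\omega)=q(p,\omega+\omega')$. The law of $\omega+\omega'$ dominates $(1-2\zeta)^K$ times the law of $\omega''$. Hence
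\begin{equation}\label{eq:robust}
A_W(p')\succeq A_p\qquad\text{whenever }|p'-p|\le\rho p.
\end{equation}

For $q=q(p,\omega'')$ we have $q\le e^{2\zeta}p$. Lemma~\ref{lem:est}(iii), subadditivity, and admissibility of $U$ and $B$ give, almost surely,
\[
S(p,\tilde A(q)^{-1})\le e^{2\zeta}S(q,\tilde A(q)^{-1})\le e^{2\zeta}(U(q)+\zeta B(q))\le e^{4\zeta}W(p).
\]
By convexity in $A$, it follows that $S(p,A_p^{-1})\le\lambda W(p)$ with $\lambda=e^{4\zeta}(1-2\zeta)^{-K}$. Multiply both $W$ and $A_p$ by $\lambda$. Then \eqref{eq:robust} still holds, $S(p,A_p^{-1})\le W(p)/\lambda$, and $W\le(1+\eps)U+\eps B$ for small $\zeta$. Lemma~\ref{lem:est}(ii) with $\gamma=0$ now supplies, at each $p$, an unbiased rule with
\[
\max_zv_{A_p^{-1}}(\hat z,z)\le W(p),\qquad|\hat z_a(z)(j)|\le\frac{\kappa_1}{p(\Nin(j))},
\]
where $\kappa_1$ does not depend on $p$. We use the rule at $q_t$, set $\hat\ell_t=\hat z_{I_t}(z_t)$, and take $L=4K\kappa_1/\rho$.

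The function $g(h)=-\ip{\hat\ell_t,h}-D_t(q_t+h,q_t)$ is concave and vanishes at $0$. Suppose $h\in H_V$ and $\max_j|h(j)|/q_t(j)=\rho$. Since $h$ sums to zero, $|h(j)|\le\rho\min\{q_t(j),1-q_t(j)\}$, so \eqref{eq:obs} gives $|\ip{\hat\ell_t,h}|\le\rho K\kappa_1$. The logarithmic barrier contributes at least $L\rho^2/4=\rho K\kappa_1$ to $D_t$. Thus $g\le0$ on the boundary of the box $|h|\le\rho q_t$, and by concavity outside it. Inside the box, \eqref{eq:robust} gives $D_t\ge\beta_tA_{q_t}[h]/2$. Therefore
\[
\mathrm{stab}_t\le\frac{\hat\ell_t^\top A_{q_t}^{-1}\hat\ell_t}{2\beta_t},
\]
whose conditional expectation is at most $W(q_t)/(2\beta_t)$.

Apply \eqref{eq:ftrl} with $n=\sigma$ and $q^*=(1-1/T)e_i+\one/(KT)$. We have $\psi_n(q^*)\le KL\ln(KT)$ and $-\psi_1(q_1)\le\beta_1W(q_1)$, and replacing $q^*$ by $e_i$ adds at most $1$ to the regret. Taking expectations proves \eqref{eq:master}.
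\end{proof}

For $\beta_t=\sqrt{T-t+1}$, the coefficients of $W(q_t)$ in \eqref{eq:master} are nonnegative, because $\sqrt{n+1}-\sqrt n\le1/(2\sqrt n)$. Their sum is $\sum_t1/(2\beta_t)+\beta_T\le\sqrt T+1$. Consequently,
\begin{equation}\label{eq:limsup}
\limsup_TR^*(G,T)/\sqrt T\le c_G<\infty.
\end{equation}
Now let $u=\liminf_TV_T/\sqrt T$, so that $u\le c_G$.

\begin{proposition}\label{prop:sl}
For every $F\subseteq V$ with $|F|\ge2$, the restriction of $u$ to distributions on $F$ is admissible for the induced subgraph $G[F]$.
\end{proposition}

\begin{proof}
The graph $G[F]$ is strongly observable. In this proof, $S$, $\Sigma$ and $f$ refer to it. Fix $p_0\in\cP_F$ at which $A_u$ exists, a form $A\succ A_u(p_0)$, and $X=A^{-1}$. The trace $\tr(X\Sigma(p_0,\mu))$ is concave in $\mu$ and invariant under $z\mapsto-z$. Its supremum can therefore be taken over symmetric $\mu$. Fix such a $\mu$ and a number $0<s<\frac12\tr(X\Sigma(p_0,\mu))$. We verify \eqref{eq:test} with $\theta=1/2$, writing $\eta=T^{-1/2}$.

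If $\|\pi-p\|_1\ge2s\eta$, take $h=0$ and a deterministic $z$ with the signs of $\pi-p$. The left side of \eqref{eq:test} is $\|\pi-p\|_1/2\ge s\eta$.

Otherwise, draw $z|_F$ from $\mu$, set $z=1/2$ outside $F$, and let $h=-\eta Xf$, where $f$ is given by \eqref{eq:f} with $r=p$. We have $\E f=\E Mf=\E z|_F=0$, and $f$ is bounded for $p$ near $p_0$. Also $\E\ip{\pi-p,z}\ge0$ and $-\E\ip{h,z}=\eta\tr(X\Sigma(p,\mu))$. Since $\|\pi-p\|_1<2s\eta$, the subtracted term in \eqref{eq:test} equals $\frac\eta2\tr(X\Sigma(p,\mu))+o(\eta)$, uniformly in $p$ and $\pi$. Continuity of $\Sigma$ in $p$ gives \eqref{eq:test}.

Lemma~\ref{lem:test} yields $2s\le u(p_0)$. Hence $S(p_0,A^{-1})\le u(p_0)$ for all $A\succ A_u(p_0)$. As $S\ge\tr(A^{-1})/4$, the form $A_u(p_0)$ is nonsingular. Taking $A=\lambda A_u(p_0)$ with $\lambda\downarrow1$ finishes the proof.
\end{proof}

The next lemma provides the self-bounding property with no further dependence on the graph.

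\begin{lemma}\label{lem:vertex}
For each $i\in V$, some admissible potential $U_i$ satisfies $U_i(p)\le(\sqrt2c_G+4)\sqrt{1-p(i)}$ for all $p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:s}]
By Proposition~\ref{prop:sl}, $c_G\le\sup u\le\liminf_TR^*(G,T)/\sqrt T$. Together with \eqref{eq:limsup}, this proves convergence and attainment. The known lower bounds give $c_G=\Omega(1)$.

By \eqref{eq:min}, the potential $U=\min\{u,U_1,\ldots,U_K\}$ is admissible. Apply Proposition~\ref{prop:su} to it with a sufficiently small accuracy parameter. Since $B(p)\le K\sqrt{1-p(i)}$, we obtain
\[
\sup W\le(1+\eps)c_G,\qquad W(p)=O\big(c_G\sqrt{1-p(i)}\big)\quad\text{for all }i.
\]
Part (a) follows as in \eqref{eq:limsup}.

For (b), the coefficients in \eqref{eq:master} lie in $[0,3/(2\sqrt t)]$ and sum to at most $2\sqrt T$. This gives the adversarial bound. Put $Y_n=\frac32\sum_{t\le n}W(q_t)/\sqrt t$. Under \eqref{eq:sb}, the Cauchy--Schwarz and Jensen inequalities give
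\begin{equation}\label{eq:Y}
\E Y_\sigma=O\bigg(c_G\sqrt{\ln T\cdot\E\sum_{t\le\sigma}(1-q_t(i^*))}\bigg)=O\bigg(c_G\sqrt{\frac{(R_T+C)\ln T}{\Delta_{\min}}}\bigg).
\end{equation}
Take $\sigma=T$. Since $R\le a\sqrt{R+C}+b$ implies $R\le O(a^2+a\sqrt C+b)$, we obtain \eqref{eq:bobw}.

For (c), run (b) until the last $\sigma\le T$ with $Y_\sigma\le\eps c_G\sqrt T$, and run a fresh copy of (a) for the remaining rounds. Note that $Y_t$ is known before round $t$. Then
\[
R_T\le\E Y_\sigma+\Pr[\sigma<T]\,(1+\eps)c_G\sqrt T+O_{G,\eps}(\ln T),
\]
which gives the adversarial bound. On $\{\sigma<T\}$ we have $\eps c_G\sqrt T<Y_{\sigma+1}\le Y_\sigma+3c_G$. Hence $R_T\le O(1/\eps)\,\E Y_\sigma+O_{G,\eps}(\ln T)$, and \eqref{eq:Y} applies as before.
\end{proof}

\section{Weakly observable case}

Here the player samples from $q+\eta\gamma$, where $\eta$ is of order $T^{-1/3}$ and $\gamma\in H_V$. At this scale, observations from the support $F$ of $q$ are available at an unlimited rate. For nonempty $F$ and $X\succeq0$, we therefore define
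\[
S_F(X)=\inf_{\gamma,r}\ \sup_\mu\big\{\E_\mu\ip{\gamma,z}+\tfrac12\tr(X\Sigma(r,\mu))\big\},
\]
where $\gamma\in H_V$ and $r\in(0,\infty)^V$ satisfy $r(a)=\gamma(a)$ for $a\notin F$. This quantity is nonnegative, nondecreasing in $X$ and nonincreasing in $F$. By Lemma~\ref{lem:est}, the map $A\mapsto S_F(A^{-1})$ is convex, and
\begin{equation}\label{eq:SF}
S_F(\lambda X)=\sqrt\lambda\,S_F(X),\qquad S_F(X+X')\le S_F(X)+S_F(X'),\qquad S_F(X)=O_G(\sqrt{\tr X}).
\end{equation}
The first relation follows by scaling $(\gamma,r)$ and the second by adding two feasible pairs. For the third, use importance weighting with a multiple of $(\one-Ke_i,\one)$, where $i\in F$.

\begin{definition}
For weakly observable $G$, a potential $U$ is \emph{admissible} if, for every $F$ with $|F|\ge2$ and almost every $p\in\cP_F$,
\[
S_F(A^{-1})\le\tfrac23U(p)\qquad\text{for all }A\succ A_U(p).
\]
Again we set $c_G=\inf\{\sup_{\cP}U:U\text{ is admissible}\}$.
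\end{definition}

\begin{theorem}\label{thm:w}
If $G$ is weakly observable, then $R^*(G,T)/T^{2/3}\to c_G\in(0,\infty)$, and the infimum defining $c_G$ is attained. For each $\eps>0$, there are a potential $W$ and a constant $T_0$ such that FTRL with $\psi_t=-(T-t+T_0)^{2/3}W$, suitable exploration and unbiased estimates satisfies $R_T\le(1+\eps)c_GT^{2/3}+O_{G,\eps}(1)$.
\end{theorem}

The condition now differs from face to face. Two lemmas control the passage between faces.

\begin{lemma}\label{lem:modulus}
Admissible potentials exist. Below every admissible potential there is a continuous admissible potential $U$ such that, for some constant $\kappa_2$,
\begin{equation}\label{eq:modulus}
0\le U(x)-U(x-x(j)e_j)\le\kappa_2x(j)^{2/3}\qquad\text{for all }j\text{ and all }x\ge0\text{ with }\tfrac12\le\|x\|_1\le2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:face}
Let $U$ be as in Lemma~\ref{lem:modulus} and $W$ as in Lemma~\ref{lem:smooth}. For $p_0\in\cP_F$, put $X_0=A_W(p_0)^{-1}$, with $X_0=0$ if $|F|=1$. For every $\eps'>0$, we have $A_W(p)^{-1}\preceq X_0+\eps'I$ for all $p\in\cP_V$ sufficiently close to $p_0$.
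\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:w}]
\emph{Upper bound.} Take $U$, $W$, $p_0$ and $X_0$ as in Lemma~\ref{lem:face}. By Lemma~\ref{lem:smooth}, convexity, \eqref{eq:SF} and admissibility,
\[
S_F(X_0)\le\tfrac23\E\,U(q(p_0,\omega))+O_G(\sqrt\zeta)\le\tfrac23W(p_0)+O_{G,U}(\sqrt\zeta).
\]
For $|F|=1$ this is trivial. Choose a nearly optimal pair $(\gamma,r)$ and a rule from Lemma~\ref{lem:est}(ii). By Lemma~\ref{lem:face} and continuity of $W$, there is a ball around $p_0$ in which all interior points $q,q'$ satisfy $q\ge p_0/2$ and
\begin{equation}\label{eq:local}
\max_z\big\{\ip{\gamma,z}+\tfrac12v_{X_1}(\hat z,z)\big\}\le\tfrac23W(q)+O_{G,U}(\sqrt\zeta),\qquad A_W(q')^{-1}\preceq X_1,
\end{equation}
where $X_1=X_0+\eps'I$ for a small $\eps'$. Cover $\cP$ by finitely many of the concentric balls of half the radius.

Let $\beta_t=(T-t+T_0)^{2/3}$ and $\eta_t=\beta_t^{-1/2}$. The iterate $q_t$ is interior, since $B$ has infinite inward slope at the boundary. In round $t$, take $(\gamma,r,\hat z)$ from a half-radius ball containing $q_t$, and set
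\[
p_t=q_t+\eta_t\gamma,\qquad I_t\sim p_t,\qquad\hat\ell_t=\frac{r(I_t)}{p_t(I_t)}\,\hat z_{I_t}(z_t).
\]
For large $T_0$ we have $p_t\ge\eta_tr$. Indeed, $q_t$ is bounded below on $F$, and $\gamma=r$ outside $F$. Thus $p_t\in\cP$, the estimate is unbiased, and $\eta_t\|\hat\ell_t\|$ is bounded by a constant.

Since $D_t(q,q_t)\ge\zeta\beta_t\|q-q_t\|_2^2$, only points within a constant times $\eta_t$ of $q_t$ contribute positively to $\mathrm{stab}_t$. For large $T_0$ these lie in the full ball. Taylor's theorem then gives $\mathrm{stab}_t\le\hat\ell_t^\top X_1\hat\ell_t/(2\beta_t)$, whose conditional expectation is at most $\eta_tv_{X_1}(\hat z,z_t)/2$. The cost of exploration is $\eta_t\ip{\gamma,z_t}$. By \eqref{eq:ftrl} and \eqref{eq:local}, with $\beta_0=0$,
\[
R_T\le\E\sum_{t=1}^T\big(\tfrac23\eta_t+\beta_t-\beta_{t-1}\big)W(q_t)+O_{G,U}(\sqrt\zeta)\,T^{2/3}.
\]
The coefficients are nonnegative and sum to at most $T^{2/3}+T_0^{2/3}$. Choosing $U$ nearly optimal and then $\zeta$ small makes the leading constant arbitrarily close to $c_G$.

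\emph{Lower bound.} It suffices to show that $u=\liminf_TV_T/T^{2/3}$ is admissible, for then $c_G\le\sup u\le\liminf_TR^*(G,T)/T^{2/3}$. Fix $p_0\in\cP_F$ at which $A_u$ exists, $A\succ A_u(p_0)$, $X=A^{-1}$ and $\eps\in(0,1)$. Given $p\in\cP_F$ and $\pi\in\cP$, put
\[
\eta=T^{-1/3},\qquad r=\pi/\eta+\eps\one,\qquad\gamma=(\pi-p)/\eta+\eps(\one-Kp).
\]
This pair is feasible for $S_F$. The objective is concave in $\mu$ and nonnegative at the uniform distribution. Hence some $\mu$, with all atoms at least $\eps2^{-K}$, satisfies
\[
\E_\mu\ip{\gamma,z}+\tfrac12\tr(X\Sigma(r,\mu))\ge(1-\eps)(S_F(X)-\eps).
\]
These distributions form a compact set and $M\succeq\eps\sum_a\Pi_a$, so $f$ in \eqref{eq:f} is bounded uniformly in $p$, $\pi$ and $T$. Also $\|\E f\|_\infty=\|\E z\|_\infty/\|r\|_1\le\eta$.

Set $h=-\eta X(f-\E f)$. Then $\E\ip{\pi-p,z}\ge\eta(\E\ip{\gamma,z}-K\eps)$ and $-\E\ip{h,z}=\eta\tr(X\Sigma)+o(\eta)$. Since $\pi\le\eta r$ and centering reduces second moments, the subtracted term in \eqref{eq:test} is at most $\frac\eta2\tr(X\Sigma)$. Thus \eqref{eq:test} holds with $\theta=2/3$ for every $s<(1-\eps)(S_F(X)-\eps)-K\eps$. Lemma~\ref{lem:test} and $\eps\downarrow0$ give $S_F(X)\le\frac23u(p_0)$, as required. Finally, $c_G>0$ by the lower bound of \cite{ACDK15}.
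\end{proof}

\begin{example}\label{ex}
Let $K=3$, let action $3$ reveal all losses, and let actions $1$ and $2$ reveal nothing. If $3\in F$, then $S_F=0$. For $F=\{1,2\}$ and $X=x(e_1-e_2)(e_1-e_2)^\top$, we have $S_F(X)=\sqrt x$. The upper bound uses $\gamma=\sqrt x(-\frac12,-\frac12,1)$. For the lower bound, let $\mu$ approach the uniform distribution on $(\pm\frac12,\mp\frac12,\frac12)$, which gives at least $\gamma(3)/2+x/(2\gamma(3))\ge\sqrt x$.

Admissibility thus reduces to $-U^2U''\ge9/4$ on $(0,1)$. If $c=\sup U$, integration gives $(U')^2\ge\frac92(1/U-1/c)$ on each side of the maximum. Hence
\[
1\le2\int_0^c\Big(\frac92\Big(\frac1y-\frac1c\Big)\Big)^{-1/2}dy=\frac{\sqrt2\,\pi}3c^{3/2}.
\]
Equality holds for the solution of the differential equation that vanishes at both ends. Therefore $R^*(G,T)\sim(9/(2\pi^2))^{1/3}T^{2/3}$.
\end{example}

\section{Undirected case}

Let $G$ be undirected with all self-loops, and write $N(j)$ for the neighborhood of $j$. With $n_d$ and $\Gamma$ as in Theorem~\ref{thm:ui}, define for $k\ge0$
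\[
d_k=2^{2^k-1},\qquad\Gamma_k=\frac{2^kn_{d_k}}{d_k},\qquad\Lambda=\sum_k\Gamma_k,\qquad\Gamma^+=\sum_k\Gamma_k\ln\frac{e\Lambda}{\Gamma_k}.
\]

\begin{theorem}\label{thm:u}
For all $T$, we have $R^*(G,T)=O(\sqrt{\Gamma^+T})$. For $T\ge K^3$, we have $R^{\rm obl}(G,T)=\Omega(\sqrt{\Gamma T})$. Moreover, $\Gamma^+=O(\Gamma\,m\ln(em))$, where $m=|\{k:d_k\le K\}|=O(\ln\ln(3K))$.
\end{theorem}

We note two consequences. First, $\Gamma^+\le2(\sum_k\sqrt{\Gamma_k})^2$ and $n_d\le\min\{\alpha d,K\}$, so summing geometric series gives $\Gamma^+=O(\alpha\ln(eK/\alpha))$. Second, in the random graph with edge probability $1/2$, Chernoff and union bounds give $n_d=O(d+\ln K)$ for all $d$ with high probability, so $\Gamma^+=O(\ln K)$.

A factor of $\sqrt{\ln\ln K}$ is unavoidable in any estimate by $\Gamma$ alone. Take $2^{l-k}$ disjoint cliques of size $d_k$ for each $k\le l$. Then $\Gamma=O(2^l)$, while the minimax regret is of order $\sqrt{l2^lT}$ by \cite{CHZ24}.

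The upper bound uses the following inequality.

\begin{lemma}\label{lem:turan}
Let $(p_t)$ be a $\cP$-valued martingale, $a>0$ and $d$ a positive integer. Let $\sigma_j$ be stopping times such that $p_{\sigma_j}(N(j))\le1/a$ and $p_{\sigma_j}(j)\le1/(ad)$ on $\{\sigma_j\le T\}$. Then
\[
\nu:=\sum_j\E\big[p_{\sigma_j}(j)\one[\sigma_j\le T]\big]\le\frac{4n_d}{ad}.
\]
\end{lemma}

\begin{proof}
Put $y_j=a\,p_{\sigma_j}(j)\one[\sigma_j\le T]\le1/d$. Charge each non-loop edge to an endpoint that stops first. Optional stopping gives
\[
\E\sum_{\{i,j\}\in E,\ i\ne j}y_iy_j\le\sum_i\E\Big[y_i\sum_{j\in N(i)}y_j\one[\sigma_j\ge\sigma_i]\Big]\le\sum_i\E\big[y_i\,a\,p_{\sigma_i}(N(i))\big]\le a\nu.
\]
Given $y$, keep each vertex $j$ independently with probability $dy_j/2$. In expectation this leaves $da\nu/2$ vertices and at most $d^2a\nu/4$ non-loop edges. Repeatedly delete a vertex with at least $d$ other neighbors. Each deletion removes at least $d$ edges, so at least $da\nu/4$ vertices remain in expectation. Their number never exceeds $n_d$.
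\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:u}]
With binary losses the game is finite. By the minimax theorem, it suffices to bound the Bayesian regret for an arbitrary prior on a comparator $J$ and an adaptive environment. Let $p_t$ be the posterior of $J$ before round $t$, and play $I_t\sim p_t$. Write $\E_t$ for expectation given the observations before round $t$, and put $b_t(j)=\E_t[\ell_t(j)]-\E_t[\ell_t(j)\mid J=j]$. The regret is $\E\sum_{t,j}p_t(j)b_t(j)$.

The ratio $p_{t+1}(j)/p_t(j)$ is a likelihood ratio $Q$ for the observation. When $I_t\in N(j)$, the corresponding total variation distance is at least $|b_t(j)|$. Since $\E(\sqrt Q-1)^2$ dominates the square of that distance,
\begin{equation}\label{eq:hell}
\E_t\big(\sqrt{p_{t+1}(j)}-\sqrt{p_t(j)}\big)^2\ge p_t(j)\,p_t(N(j))\,b_t(j)^2.
\end{equation}

Assign each pair $(t,j)$ with $p_t(j)>0$ to the class $(k,a)$, where $a\in\{1,2,4,\ldots\}$, determined by
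\[
\frac1{2a}<p_t(N(j))\le\frac1a,\qquad d_k\le\frac{p_t(N(j))}{p_t(j)}<d_{k+1}.
\]
Fix a class, let $\sigma_j$ be the first time $j$ belongs to it, and put $w=2^ka$. The quantity $\nu$ of Lemma~\ref{lem:turan} equals $\Pr[\sigma_J\le T]$, so $\nu\le\min\{1,4\Gamma_k/w\}$.

Within the class, $p_t(j)$ lies in $[x_0,x_1]=[1/(2ad_{k+1}),1/(ad_k)]$. Let $g(0)=g'(0)=0$, and let $g''(x)=1/x$ on $[x_0/2,2x_1]$ and $g''=0$ elsewhere. Then $0\le g(x)\le x\ln(4x_1/x_0)\le3\cdot2^kx$. For $x\in[x_0,x_1]$ and $y\ge0$, its Bregman divergence satisfies
\[
D_g(y,x)\ge\tfrac18\min\{(y-x)^2/x,\,|y-x|\}\ge\tfrac18(\sqrt y-\sqrt x)^2.
\]
Sum the increments of $g(p_t(j))$ from $\sigma_j$ to $T$. The martingale property and \eqref{eq:hell} give
\[
\E\sum_{(t,j)\in\text{class}}p_t(j)b_t(j)^2\le48w\nu=O(\min\{w,\Gamma_k\}),\qquad\E\sum_{(t,j)\in\text{class}}p_t(j)\le T\nu\le\frac{4T\Gamma_k}w.
\]
By Cauchy--Schwarz, each class with $w>\Lambda$ contributes $O(\Gamma_k\sqrt{T/w})$ to the regret. These terms sum to $O(\sqrt{\Lambda T})$. For the other classes, apply Cauchy--Schwarz to all of them together, using $\sum_{t,j}p_t(j)=T$. Their contribution is
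\[
O\bigg(\sqrt{T\sum_k\sum_{w\le\Lambda}\min\{w,\Gamma_k\}}\bigg)=O(\sqrt{\Gamma^+T}),
\]
where $w$ ranges over powers of two. This proves the upper bound.

If $d_k\le K$, then $\Gamma_k=O(\Gamma)$. The remaining terms equal $2^kK/d_k$. They start at $O(\ln K)=O(\Gamma)$ and decay geometrically. As $\Gamma^+$ is increasing in each $\Gamma_k$, we get $\Gamma^+=O(\Gamma m\ln(em))$. The lower bound is proved in Appendix~\ref{app:lower}.
\end{proof}

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:est}}

(i) This is the Gauss--Markov argument. Write $\hat z_a=\Pi_af+g_a$. The cross term is
\[
\sum_ar(a)\E[(\Pi_af)^\top Xg_a]=\E\Big[f^\top X\sum_ar(a)g_a\Big]=0.
\]
The term quadratic in $g$ is nonnegative, and $\sum_ar(a)\E[(\Pi_af)^\top X\Pi_af]=\E[f^\top Xz]=\tr(X\Sigma)$. The trace is therefore a minimum of linear functions of $\mu$.

(ii) Write $\hat z^\mu=(\Pi_af)_a$, which is continuous in $\mu$, and put $g^\mu(z)=\ip{\gamma,z}+\frac12v_X(\hat z^\mu,z)$. Let $\mu^*$ maximize $\E_\mu g^\mu$ over distributions with all atoms at least $\eps2^{-K}$, and call the maximum $g^*$. For another such $\mu$ and $\mu_t=(1-t)\mu^*+t\mu$, part (i) gives
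\[
g^*\ge\E_{\mu_t}g^{\mu_t}\ge(1-t)g^*+t\,\E_\mu g^{\mu_t}.
\]
Letting $t\downarrow0$ yields $\E_\mu g^{\mu^*}\le g^*$. Take $\mu$ to be a point mass at $z$ with weight $1-\eps$ plus the uniform distribution with weight $\eps$. The uniform part contributes a nonnegative amount, so $(1-\eps)g^{\mu^*}(z)\le g^*$.

It remains to bound the rule at $\mu=\mu^*$. We use the fact that weighted projections are bounded uniformly in the weights (cf.\ \cite{Ste89}). To see this, let $x$ minimize a positively weighted sum of squares over a fixed affine set, and intersect that set with a closed orthant containing $x$. This polyhedron is the convex hull of its vertices plus a cone contained in the orthant. Removing a nonzero cone component of $x$ would decrease the objective. Hence $x$ lies in the convex hull of a fixed finite set.

By Cauchy--Schwarz, $f_j/\Sigma_{jj}$ minimizes $\E[\phi M\phi]$ over functions $\phi$ with $\E[\phi\,z(j)]=1$. For each action $a$ and possible observation $o$, put $x_{a,o}=\sum_{z:\,z|_{\Nout(a)}=o}\phi(z)\mu(z)$. The objective is $\sum_{a,o}r(a)x_{a,o}^2/\mu(o)$. Since $\phi\mu$ is an arbitrary signed measure subject to one fixed linear constraint, $x$ ranges over an affine set depending only on $G$ and $j$. Hence the minimizer is $O_G(1)$, and
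\[
|\Pi_af_j|=\Sigma_{jj}|x_{a,o}|/\mu(o)=O_{G,\eps}(\Sigma_{jj}).
\]
Finally, part (i) with importance weighting gives $\Sigma_{jj}\le1/(4r(\Nin(j)))$.

(iii) The first two claims hold because $M$ is linear and increasing in $r$. Next, $\tr(A^{-1}\Sigma)$ is the quadratic form of $A^{-1}\otimes M^{-1}$ at a fixed element of $H_F\otimes\mathcal L$, namely the projection of $z$. The map $(A,M)\mapsto A^{-1}\otimes M^{-1}$ is jointly convex on positive definite operators \cite{Ando}. Indeed, writing $\#$ for the matrix geometric mean, the arithmetic--geometric mean inequality gives
\[
\Big(\frac{A+A'}2\otimes\frac{M+M'}2\Big)^{-1}\preceq\big((A\otimes M)\,\#\,(A'\otimes M')\big)^{-1}\preceq\frac{(A\otimes M)^{-1}+(A'\otimes M')^{-1}}2.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

The function $\bar U$ is an average of concave functions. It is smooth on each open face because it is a convolution with $\varphi$ in logarithmic coordinates. Monotonicity gives $e^{-\zeta}U\le\bar U\le e^\zeta U$, which proves the bounds on $W$.

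Fix $p\in\cP_F$ and $h\in H_F$. Put $\xi=e^\omega$, $s=\ip{\xi,p}$, $q=\xi p/s$ and $h'=(\xi h-\ip{\xi,h}q)/s\in H_F$. Homogeneity gives
\[
U(\xi(p+th))=(s+t\ip{\xi,h})\,U\Big(q+\frac{ts}{s+t\ip{\xi,h}}h'\Big).
\]
The law of $q$ is absolutely continuous on $\cP_F$. Almost surely, the right side is therefore an affine function of $t$ minus $\frac12st^2A_U(q)[h']+o(t^2)$. Fatou's lemma, applied to the negated symmetric second differences, gives
\begin{equation}\label{eq:fatou}
e^\zeta A_{\bar U}(p)[h]\ge\E\,A_U(q)[h'].
\end{equation}

Let $k=h'-h$. As $\ip{\xi,h}=\ip{\xi-\one,h}$, we have $|k(j)|=O(\zeta)(|h(j)|+p(j)\|h\|_1)$. If $p(j)\le1/2$, this gives $k(j)^2m_j^{-3/2}=O_K(\zeta^2)A_B(p)[h]$. If $p(j)>1/2$, the same bound follows from $k(j)=-\sum_{l\ne j}k(l)$ and $m_j\ge m_l$. Thus $A_B(p)[k]=O_K(\zeta^2)A_B(p)[h]$. The forms $A_B(q)$ and $A_B(p)$ agree within a constant factor, because $q(j)/p(j)$ and $(1-q(j))/(1-p(j))$ lie in $[e^{-2\zeta},e^{2\zeta}]$.

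A form whose inverse is $A_1^{-1}+A_2^{-1}$ takes the value $\min_{h_1+h_2=h}(A_1[h_1]+A_2[h_2])$ at $h$. Hence
\[
\tilde A(q)[h]\le A_U(q)[h']+\zeta A_B(q)[h']+\zeta^{-1}A_B(q)[k]\le A_U(q)[h']+\kappa_0\zeta A_B(p)[h].
\]
Take expectations and use \eqref{eq:fatou}. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Fix an algorithm for $T+1$ rounds with first-round distribution $\pi$, and take the corresponding $(\mu,h)$. Let $b^{a,o}$ be the vector of worst-case regrets of its continuation after action $a$ and observation $o$. Against comparator $i\in F$, the environment draws the first loss with probabilities $\mu(z)(p(i)+h(z)(i))/p(i)$. Being adaptive, it can then play a worst-case strategy for $i$ against the continuation. Average over $i\sim p$, and use
\[
\E_\mu\ip{p+h,b^{a,o}}=\E_\mu\ip{p+\Pi_ah,b^{a,o}}\ge\E_\mu V_T(p+\Pi_ah).
\]
With $(\mu,h)$ depending on $\pi$, we obtain
\begin{equation}\label{eq:dp}
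V_{T+1}(p)\ge\inf_\pi\Big\{\E_\mu\ip{\pi-p-h,z}+\sum_a\pi(a)\E_\mu V_T(p+\Pi_ah)\Big\}.
\end{equation}

Suppose $s>\theta u(p_0)$, and let
\[
\phi(p)=u(p_0)+\ip{\nabla u(p_0),p-p_0}-\tfrac12A[p-p_0].
\]
Choose a small closed ball $\mathcal B\subset\cP_F$ around $p_0$ on which the hypothesis applies, $\theta\phi<s$, and $u>\phi$ except at $p_0$. Let $\mathcal B'$ be the concentric open ball of half the radius. Choose $\eps>0$ such that $\theta(\phi+\eps)\le s$ on $\mathcal B$ and $u\ge\phi+2\eps$ on $\mathcal B\setminus\mathcal B'$.

The functions $V_T/T^\theta$ are concave and uniformly bounded, hence uniformly Lipschitz on $\mathcal B$. Therefore $V_T\ge T^\theta(\phi+\eps)$ on $\mathcal B\setminus\mathcal B'$ for all large $T$. Let $e_T\ge0$ be the smallest number such that $V_T\ge T^\theta(\phi+\eps)-e_T$ on $\mathcal B$.

For $p\in\mathcal B'$ and large $T$, all points $p+\Pi_ah$ lie in $\mathcal B$. By \eqref{eq:dp}, \eqref{eq:test} and $\E h=0$,
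\[
V_{T+1}(p)\ge T^\theta(\phi(p)+\eps)-e_T+sT^{\theta-1}\ge(T+1)^\theta(\phi(p)+\eps)-e_T.
\]
Thus $e_{T+1}\le e_T$ for all large $T$. Dividing by $T^\theta$ gives $u(p_0)\ge\phi(p_0)+\eps=u(p_0)+\eps$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:vertex}}

Let $F=V\setminus\{i\}$, $x=1-p(i)$, $\bar p=p\one_F/x$ and $Y(p)=u(p\one_F)=xu(\bar p)\le c_Gx$. Define
\[
U_i(p)=\sqrt{2c_GY(p)}+4\sqrt{x(1-x)}.
\]
This is a potential with the required upper bound. If $K=2$, then $Y=0$, since the player can always choose a known comparator, and the terms involving $H_F$ below are absent. Otherwise, Proposition~\ref{prop:sl} gives $Y>0$ and $A:=A_u(\bar p)\succ0$ for almost every $p$.

Write $h\in H_V$ as $h=k+tv$ with $k\in H_F$ and $v=\bar p-e_i$. Homogeneity gives $A_Y(p)[h]=A[k]/x$, and $A_{\sqrt Y}\succeq A_Y/(2\sqrt Y)$. Hence
\[
A_{U_i}(p)[h]\ge\sqrt{\frac{c_G}{2Y}}\,\frac{A[k]}x+\frac{t^2}{(x(1-x))^{3/2}},
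\]
and so
\begin{equation}\label{eq:split}
A_{U_i}(p)^{-1}\preceq x\sqrt{2Y/c_G}\;A^{-1}+(x(1-x))^{3/2}vv^\top.
\end{equation}
Take a rule for $G[F]$ at $\bar p$, divide it by $x$, and use zero for action $i$. Lemma~\ref{lem:est} and Proposition~\ref{prop:sl} give $S(p,A^{-1})\le u(\bar p)/x\le c_G/x$.

To bound $S(p,vv^\top)$, estimate $z(j)$ by $z(j)\one[a=j]/p(j)$ if $j$ has a self-loop, and by $z(j)\one[a\ne j]/(1-p(j))$ otherwise. Split $\ip{v,\hat z_a}$ into four parts, whose $L^2$ norms under $a\sim p$ are bounded as follows:
\begin{itemize}
\item the vertices of $F$ with self-loops contribute at most $1/(2\sqrt x)$;
\item the loopless vertices of $F$ with $p(j)\le1/2$ contribute at most $1$;
\item a loopless vertex of $F$ with $p(j)>1/2$ contributes at most $1/(2\sqrt{1-x})$;
\item vertex $i$ contributes at most $1/(2\sqrt{\min\{x,1-x\}})$.
\end{itemize}
Each bound is at most $1/(2\sqrt{x(1-x)})$, so $S(p,vv^\top)\le4/(x(1-x))$. Subadditivity and \eqref{eq:split} now give $S(p,A_{U_i}(p)^{-1})\le U_i(p)$. \qed

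\subsection{Proof of Lemma~\ref{lem:modulus}}

On every face, the potential $\kappa\sum_jp(j)^{2/3}$ has inverse curvature at most $\frac9{2\kappa}\mathrm{diag}(p(j)^{4/3})$. By \eqref{eq:SF}, it is admissible for large $\kappa$.

Given an admissible $U_0$, define for every $F\subseteq V$, including the empty set,
\[
U^F(p)=U_0(p\one_F)+\kappa\sum_{j\notin F}p(j)^{2/3},\qquad U=\min_FU^F\le U_0.
\]
We check that $U^F$ is admissible on a face $\cP_{F'}$. Replacing $F$ by $F\cap F'$, we may assume $F\subseteq F'$. The case $F=\emptyset$ was treated above. Otherwise, put $x=p(F)$ and $\bar p=p\one_F/x$, and write $h=k+\sum_{j\in F'\setminus F}t_j(e_j-\bar p)$ with $k\in H_F$. For almost every $p$,
\[
A_{U^F}(p)[h]=\frac{A_{U_0}(\bar p)[k]}x+\frac{2\kappa}9\sum_{j\in F'\setminus F}\frac{t_j^2}{p(j)^{4/3}}.
\]
If $A\succ A_{U^F}(p)$, then some $A_1\succ A_{U_0}(\bar p)$ satisfies
\[
A^{-1}\preceq xA_1^{-1}+\frac9{2\kappa}\sum_{j\notin F}p(j)^{4/3}(e_j-\bar p)(e_j-\bar p)^\top,
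\]
where the first term is absent if $|F|=1$. By \eqref{eq:SF} and $S_{F'}\le S_F$,
\[
S_{F'}(A^{-1})\le\tfrac23\sqrt x\,U_0(\bar p)+O_G(\kappa^{-1/2})\sum_{j\notin F}p(j)^{2/3}.
\]
Since $\sqrt x-x\le1-x\le\sum_{j\notin F}p(j)^{2/3}$ and $U_0$ is bounded, this is at most $\frac23U^F(p)$ for large $\kappa$. By \eqref{eq:min}, $U$ is admissible.

The homogeneous extension of $U^F$ is $U_0(y\one_F)+\kappa\|y\|_1^{1/3}\sum_{l\notin F}y(l)^{2/3}$. Take the minimizing set $F$ at $y'=y-y(j)e_j$, and use $F\setminus\{j\}$ at $y$. Since $\|y\|_1^{1/3}-\|y'\|_1^{1/3}\le y(j)\|y\|_1^{-2/3}$, this proves the upper bound in \eqref{eq:modulus}. The lower bound is monotonicity. Continuity follows from \eqref{eq:modulus} and continuity on each open face. \qed

\subsection{Proof of Lemma~\ref{lem:face}}

Differentiating the convolution in logarithmic coordinates gives
\[
p(j)p(l)\,\partial_j\partial_l\bar U(p)=\int U(e^\omega p)\big(\partial_j\partial_l\varphi+\one[j=l]\partial_j\varphi\big)(\omega)\,d\omega.
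\]
The right side is continuous on $\cP$. For $j,l\in F$, the derivative $\partial_j\partial_l\bar U(p)$ therefore converges to its value at $p_0$. The kernel integrates to zero in $\omega(j)$, so we may subtract from the integrand the same expression with the $j$th coordinate of $e^\omega p$ set to zero. By \eqref{eq:modulus}, the integral is at most a constant times $p(j)^{2/3}$ in absolute value. For $j\notin F$ and $l\in F$, it follows that $|\partial_j\partial_l\bar U(p)|$ is at most a constant times $p(j)^{-1/3}$ near $p_0$.

Fix $v\in\re^V$, let $p\to p_0$, and let $h=A_W(p)^{-1}v$. As $A_W\succeq\zeta A_B$, both $h$ and $A_B(p)[h]$ are bounded. Hence $|h(j)|$ is at most a constant times $p(j)^{3/4}$. Pass to a subsequence along which $h\to h_0\in H_F$.

If $|F|=1$, then $h_0=0$ and $v^\top A_W(p)^{-1}v=\ip{v,h}\to0$. Otherwise, split $A_W(p)[h]$ according to the coordinates in and outside $F$. The block on $F$ tends to $A_W(p_0)[h_0]$. The cross terms vanish in the limit, since $3/4>1/3$. The remaining block is nonnegative. Thus
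\[
\limsup\,v^\top A_W(p)^{-1}v=\limsup\big(2\ip{v,h}-A_W(p)[h]\big)\le2\ip{v,h_0}-A_W(p_0)[h_0]\le v^\top X_0v.
\]
The matrices $A_W(p)^{-1}$ are bounded, and all their limit points are $\preceq X_0$. This proves the claim. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:u}}\label{app:lower}

Let $d$ attain the maximum defining $\Gamma$. Let $F$ be a set of size $n_d$ with $|N(j)\cap F|\le d$ for all $j\in F$, and put $a=n_d/d$. If $d$ is below a universal constant, then $\Gamma=O(\alpha)$. If $a<128$, then $\Gamma=O(\ln K)$. The known lower bounds cover these cases, so assume that $d$ is large and $a\ge128$. Set
\[
n=\lceil32T/a\rceil\le T/2,\qquad\eps^2=\frac{\ln d}{32n}.
\]
Since $T\ge K^3\ge a^3d^3$, we have $\eps<1/2$.

Under $\mathbf P_0$, losses are independent Bernoulli$(1/2)$ on $F$ and equal to $1$ elsewhere. Under $\mathbf P_j$, for $j\in F$, the mean loss of $j$ is lowered to $1/2-\eps$. Let $L_j$ be the likelihood ratio of the observed history under $\mathbf P_j$ against $\mathbf P_0$. Stop it at the first time $\tau_j$ at which it reaches $d^{1/4}$, or $j$ has been observed $n$ times, or the game ends. Put $Y_v=\sum_{j\in N(v)\cap F}L_j$ for $v\in F$. We bound the probabilities of three events.

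First, $\E_0L_j(\tau_j)^2\le(1+4\eps^2)^n\le d^{1/8}$. Hence $\mathbf P_j[L_j(\tau_j)\ge d^{1/4}]\le d^{-1/8}$.

Second, reveal the observations one at a time. Under $\mathbf P_0$, the process $Y_v$ is then a martingale that starts at a value at most $d$ and has at most $dN_0$ steps, where $N_0=n$, each of size at most $2\eps d^{1/4}$. Azuma's maximal inequality gives $\mathbf P_0[\sup Y_v\ge2d]\le e^{-4\sqrt d/\ln d}$. As $L_j\le2d^{1/4}$, the $\mathbf P_j$-probability that some $v\in N(j)\cap F$ has $Y_v\ge2d$ by time $\tau_j$ is at most $2d^{5/4}e^{-4\sqrt d/\ln d}$.

Third, let $O_j$ count the rounds $t\le\tau_j$ with $I_t\in N(j)\cap F$ and $Y_{I_t}(t-1)<2d$. A change of measure in each round gives
\[
\sum_{j\in F}\E_jO_j\le\E_0\sum_tY_{I_t}(t-1)\,\one[I_t\in F,\ Y_{I_t}(t-1)<2d]\le2dT.
\]
The average over $j\in F$ of $\mathbf P_j[O_j\ge n/2]$ is therefore at most $1/8$.

For large $d$, some $j$ thus avoids all three events with $\mathbf P_j$-probability at least $3/4$. When they are avoided, there are two possibilities. Either $j$ is observed, and hence played, fewer than $n\le T/2$ times, or at least $n/2$ actions are taken outside $F$. Consequently,
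\[
R_T(j)\ge\tfrac34\min\{\eps T/2,\,n/4\}=\Omega(\sqrt{aT\ln d})=\Omega(\sqrt{\Gamma T}),
\]
where we used $T\ge a^3d^3$. The losses do not depend on the actions, so some fixed sequence forces at least this regret. \qed

\end{document}
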